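\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sn}{\sum_{i=1}^n}
\newcommand{\mo}{m_\oplus}
\newcommand{\hmo}{\hat m_\oplus}
\newcommand{\tlo}{\tilde l_\oplus}
\newcommand{\hlo}{\hat l_\oplus}

\title{Convergence Rates for Fr\'echet Regression\\ via Least Squares Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\'echet regression relates a response in a metric space to Euclidean predictors. Its basic theoretical guarantee, due to Petersen and M\"uller, gives pointwise and uniform rates of convergence under an entropy condition and a growth condition. We give a short proof of this theorem that quotes no result from empirical process theory. The error in the fitted criterion, including the effect of estimating the weights, is written exactly in terms of one average of least squares residuals, which does not depend on the predictor level. A single union bound controls this average, and the pointwise and uniform rates follow from the same calculation. The argument needs slightly fewer assumptions than the original and gives a slightly sharper uniform rate. It also yields the rates for local Fr\'echet regression.
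\end{abstract}

\noindent\emph{MSC subject classifications.} Primary 62G05; secondary 62G20, 62R20.

\noindent\emph{Keywords.} Random Objects; Metric Spaces; Least Squares; Rates of Convergence; Self-Normalization.

\section{Introduction}
\label{sec:intro}

The large sample theory of linear regression is short because the estimation error has a formula: it is an inverse design matrix times an average of centered terms. When the responses are distributions, networks or other objects for which only distances are available, the estimator is defined by a minimization problem and generally has no such formula. The Fr\'echet regression estimators of \citet{PM}, which are weighted versions of the mean of \citet{Fr}, are of this kind.

The central result for these estimators is Theorem 2 of \citet{PM}, which gives pointwise and uniform rates for global Fr\'echet regression. We refer throughout to the revised arXiv version of that paper, in which the entropy integral may diverge at a polynomial rate. The proof there first establishes consistency by weak convergence and equicontinuity arguments. It then splits off the error from the estimated weights, bounds the remainder with a bracketing maximal inequality, and concludes by peeling \citep[Theorems 2.7.11, 2.14.2 and 3.2.5]{VW}. For the uniform rate, these steps are repeated with larger function classes.

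Later work at this level of generality has also relied on empirical process theory. This includes finite sample bounds for Fr\'echet means \citep{S19,ALP} and for nonparametric regression with fixed design \citep{S22}, as well as uniform rates for local estimators \citep{CM,IJ}. The closest recent result is that of \citet[Remark 3]{SDMP}, who obtain a uniform rate for the global estimator under a bracketing entropy condition. A different approach, based on leave-one-out stability, dispenses with entropy \citep{Es,S26}. Its applications to regression use upper curvature bounds and nonnegative weights, neither of which is available in the theorem considered here.

In this paper we prove the full theorem from one identity and one elementary lemma. The identity says that, although the estimator has no error formula, its \emph{criterion} has the usual least squares one. Consequently the estimated weights need no separate treatment, and the only random process to be controlled is indexed by the response space alone, even for the uniform rate. The lemma bounds the increments of this process. Beyond the law of large numbers and Markov's inequality, everything that is needed is proved below.

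The individual ingredients have precedents. \citet{S22} describes Fr\'echet regression as a Euclidean regression of squared distances, and our identity is the textbook error formula for that regression. The lemma combines chaining \citep{Du} with a self-normalized exponential inequality of \citet{BT}. It is a version, for a family of balls, of a bound for heavy-tailed H\"older functions by \citet{OT}. Obtaining a rate from a bound that holds at all radii simultaneously follows \citet{KP}, and H\"older continuity of the regression function is also used by \citet{PM}. Our contribution is the reduction of the theorem to these few steps.

Section~\ref{sec:global} defines the global estimator and derives the identity. The assumptions, the theorem and the lemma are stated in Section~\ref{sec:theory}. Section~\ref{sec:local} treats the local estimator, and Section~\ref{sec:dis} compares the argument with the original. Proofs are collected in the Appendix.

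\section{Global Fr\'echet Regression}
\label{sec:global}

\subsection{Preliminaries}

As in \citet[Sections 2 and 3]{PM}, $(\Om,d)$ is a totally bounded metric space and $(X_i,Y_i)$, $i=1,\ldots,n$, are independent copies of a pair $(X,Y)$ in $\R^p\times\Om$. The predictor satisfies $E\|X\|^4<\infty$ and has mean $\mu$ and positive definite covariance matrix $\Sigma$. Here $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Let $\bar X$ and $\hat\Sigma$ be the sample mean and covariance, the latter with divisor $n$. The population and sample criteria are
\begin{align*}
M(\om,x)&=E\big[s(X,x)\,d^2(Y,\om)\big], & s(X,x)&=1+(X-\mu)^\top\Sigma^{-1}(x-\mu),\\
M_n(\om,x)&=\frac1n\sn s_{in}(x)\,d^2(Y_i,\om), & s_{in}(x)&=1+(X_i-\bar X)^\top\hat\Sigma^{-1}(x-\bar X).
\end{align*}
The regression function $\mo(x)$ minimizes $M(\cdot,x)$, and the estimator $\hmo(x)$ is any minimizer of $M_n(\cdot,x)$. The estimator may be defined arbitrarily when $\hat\Sigma$ is singular, an event whose probability tends to zero. Statements about quantities that are not measurable refer to outer probability.

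\subsection{A Least Squares Identity}
\label{ss:identity}

Put $z_x=(1,x^\top)^\top$, $Z_i=z_{X_i}$, $S=E(Z_1Z_1^\top)$ and $S_n=n^{-1}\sn Z_iZ_i^\top$. Then
\[
s(X_i,x)=z_x^\top S^{-1}Z_i,\qquad s_{in}(x)=z_x^\top S_n^{-1}Z_i .
\]
Indeed, the right-hand sides are unchanged when one invertible linear map is applied to all the vectors $z_x$. Centering the predictor is such a map. Centering at $\mu$ turns $S$ into $\mathrm{diag}(1,\Sigma)$, and centering at $\bar X$ turns $S_n$ into $\mathrm{diag}(1,\hat\Sigma)$.

Thus $M(\om,\cdot)$ and $M_n(\om,\cdot)$ are the population and sample least squares fits to the real response $d^2(Y,\om)$. Define the population coefficient and the residual terms by
\[
\theta(\om)=S^{-1}E\big[Z_1d^2(Y_1,\om)\big],\qquad
\xi_i(\om)=Z_i\big\{d^2(Y_i,\om)-Z_i^\top\theta(\om)\big\},
\]
and let $U_n=n^{-1}\sn\xi_i$. We have $E\xi_i(\om)=0$, $M(\om,x)=z_x^\top\theta(\om)$ and $n^{-1}\sn Z_id^2(Y_i,\om)=S_n\theta(\om)+U_n(\om)$. Therefore
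\begin{equation}
\label{eq:identity}
M_n(\om,x)-M(\om,x)=z_x^\top S_n^{-1}U_n(\om).
\end{equation}

The functions $d^2(y,\cdot)$ are bounded by $\mathrm{diam}(\Om)^2$ and have Lipschitz constant at most $2\,\mathrm{diam}(\Om)$, so $\theta$ is also bounded and Lipschitz. Since $\|Z_i\|\ge1$, a constant multiple $\Lambda_i$ of $\|Z_i\|^2$ satisfies
\begin{equation}
\label{eq:lip}
\|\xi_i(\om)-\xi_i(\om')\|\le\Lambda_i\,d(\om,\om'),\qquad \om,\om'\in\Om,
\end{equation}
and $E\Lambda_i^2<\infty$ by the fourth moment assumption.

\section{Theory}
\label{sec:theory}

An $\eps$-net of $G\subset\Om$ is a subset of $\Om$ that contains, for each point of $G$, a point at distance at most $\eps$ from it. Let $N(\eps,G)$ be the smallest size of such a net, and let $B_\delta(a)$ be the open ball with center $a$ and radius $\delta$. Its entropy integral is
\[
J(a,\delta)=\int_0^1\sqrt{1+\log N(\delta\eps,B_\delta(a))}\;d\eps\ \ge\ 1 .
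\]
For the pointwise rate at $x\in\R^p$, the assumptions are as follows.
\begin{itemize}
\item[(P0)] The minimizers $\mo(x)$ and, almost surely, $\hmo(x)$ exist. For each $\eps>0$, the difference $M(\om,x)-M(\mo(x),x)$ has a positive lower bound on $\{\om: d(\om,\mo(x))>\eps\}$.
\item[(P1)] For some $\gamma\ge0$ and $J_0,\delta_0>0$, one has $J(\mo(x),\delta)\le J_0\delta^{-\gamma}$ when $0<\delta\le\delta_0$.
\item[(P2)] For some $\beta>1$ and $c_0,\eta>0$, one has $M(\om,x)-M(\mo(x),x)\ge c_0\,d(\om,\mo(x))^\beta$ when $d(\om,\mo(x))<\eta$.
\end{itemize}
For the uniform rate, fix $B>0$. Assumptions (U0), (U1) and (U2) require (P0), (P1) and (P2), respectively, for all $\|x\|\le B$, with the null set, the lower bounds and the constants independent of $x$. In (U2) the exponent is called $\alpha$ instead of $\beta$.

Each assumption is implied by the one with the same label in \citet{PM}. Their versions also require the sample minimizer to be unique and, in (U0), to be well separated. In (U1) they place the supremum over $x$ inside the integral.

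\begin{Theorem}
\label{thm:global}
A. If (P0)--(P2) hold at $x$, then
\[
d(\hmo(x),\mo(x))=O_p\Big(n^{-\frac1{2(\beta+\gamma-1)}}\Big).
\]

B. If (U0)--(U2) hold, then
\[
\sup_{\|x\|\le B}d(\hmo(x),\mo(x))=
\begin{cases}
O_p\Big(n^{-\frac1{2(\alpha+\gamma-1)}}\Big), & \gamma>0,\\[2mm]
O_p\Big((n/\log n)^{-\frac1{2(\alpha-1)}}\Big), & \gamma=0.
\end{cases}
\]
In particular, the supremum is $O_p\big(n^{-1/\{2(\alpha'+\gamma-1)\}}\big)$ for every $\alpha'>\alpha$.
\end{Theorem}

Part A and the last sentence of part B together are Theorem 2 of \citet{PM}. For $\gamma>0$, part B shows that uniformity costs nothing in the rate. The bound of \citet{SDMP}, obtained under different assumptions that allow unbounded spaces, has an additional logarithmic factor in this case. Both cases occur in applications: correlation matrices have $\gamma=0$, while distributions on a compact interval with the Wasserstein metric admit $\gamma=1/2$ \citep[Propositions 1 and 2]{PM} but in general not $\gamma=0$ \citep{IJP}.

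By \eqref{eq:identity}, the proof only requires a bound on the increments of $U_n$. This is supplied by the following lemma.

\begin{Lemma}
\label{lma:incr}
Let $\xi_1,\ldots,\xi_n$ be independent random functions from $\Om$ to $\R^q$ with mean zero. Suppose that \eqref{eq:lip} holds with $E\Lambda_i^2\le\sigma^2$, where $0<\sigma<\infty$, and put $U_n=n^{-1}\sn\xi_i$. Fix a finite nonempty set $A\subset\Om$ and numbers $r>0$ and $t>1$. With probability at least $1-8q/t^2$,
\begin{equation}
\label{eq:incr}
\|U_n(\om)-U_n(a)\|\le 6\sqrt q\;\frac{t\sigma}{\sqrt n}\;kr\,\Big\{3J(a,kr)+\sqrt{\log(tk|A|)}\Big\}
\end{equation}
simultaneously for all $a\in A$, all integers $k\ge1$ and all $\om\in B_{kr}(a)$.
\end{Lemma}

In the application, $r$ is the claimed rate and $A$ is an $r$-net of the values of $\mo$. The two parts of the theorem differ only in the size of $A$, which is one in part A and at most polynomial in $n$ in part B.

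\section{Local Fr\'echet Regression}
\label{sec:local}

The local estimator is based on weighted least squares, so the same argument applies to it. Let $p=1$, keep $\Om$ totally bounded, and fix a point $x$ at which the density $f$ of $X$ is positive. In this section $\mo(x)$ denotes the minimizer of $M_\oplus(\om)=E[d^2(Y,\om)\mid X=x]$, and (P1) refers to this point. For a kernel $K$ and bandwidth $h=h_n$, put $K_h(v)=K(v/h)/h$, $\mu_j=E[K_h(X-x)(X-x)^j]$ and
\[
\tilde L_n(\om)=E\big[s(X,x,h)\,d^2(Y,\om)\big],\qquad
s(X,x,h)=K_h(X-x)\,\frac{\mu_2-\mu_1(X-x)}{\mu_0\mu_2-\mu_1^2}.
\]
Replacing all expectations, including the $\mu_j$, by sample averages gives $\hat L_n$. The smoothed target $\tlo(x)$ minimizes $\tilde L_n$, and the estimator $\hlo(x)$ minimizes $\hat L_n$. The assumptions are the following.
\begin{itemize}
\item[(K0)] $K$ is a symmetric probability density with $\int K(u)u^4\,du<\infty$ and $\int K^2(u)(1+u^6)\,du<\infty$.
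\item[(L0)] The three minimizers exist, $\hlo(x)$ almost surely. The separation property in (P0) holds for $M_\oplus$ at $\mo(x)$ and, uniformly in large $n$, for $\tilde L_n$ at $\tlo(x)$.
\item[(L1)] The density $f$ and the densities $g_y$ of $X$ given $Y=y$ have two continuous derivatives, with $\sup_{y,z}|g_y''(z)|<\infty$. For open $U\subset\Om$, the map $z\mapsto P(Y\in U\mid X=z)$ is continuous.
\item[(L2)] The growth property (P2) holds for $M_\oplus$ at $\mo(x)$ with exponent $\beta_1>1$.
\item[(L3)] For large $n$, the growth property (P2) holds for $\tilde L_n$ at $\tlo(x)$ with exponent $\beta_2>1$ and constants independent of $n$.
\end{itemize}
These are the conditions of \citet[Section 4]{PM} in the form in which their proofs use them. We have made explicit the total boundedness of $\Om$, the finiteness of $\int K^2$, and the uniformity in $n$ in (L3), which is expressed there by a lower limit.

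\begin{Theorem}
\label{thm:local}
Suppose that (K0), (L0)--(L3) and (P1) hold, $h\to0$ and $nh\to\infty$. Then
\[
d(\tlo(x),\mo(x))=O\Big(h^{\frac2{\beta_1-1}}\Big),\qquad
d(\hlo(x),\tlo(x))=O_p\Big((nh)^{-\frac1{2(\beta_2+\gamma-1)}}+h^{\frac2{\beta_1-1}}\Big).
\]
The first bound requires only (K0), (L0)--(L2) and $h\to0$.
\end{Theorem}

The first bound is Theorem 3 of \citet{PM}, without its entropy assumption. Put $\nu=\beta_1+4\beta_2+4\gamma-5$. Under their bandwidth condition $nh^{\nu/(\beta_1-1)}=O(1)$, the first term in the second bound dominates, which gives their Theorem 4. The choice $h=n^{-(\beta_1-1)/\nu}$ balances the two terms and gives the rate $d(\hlo(x),\mo(x))=O_p(n^{-2/\nu})$ of their Corollary 1.

\section{Discussion}
\label{sec:dis}

The simplification has two sources. The first is the identity \eqref{eq:identity}. It removes the expansion of the estimated weights and the auxiliary events that control it, since all that is needed about the design matrix is $S_n\to S$. It also separates $x$ from $\om$. Uniform consistency then follows from the law of large numbers on a finite net, without equicontinuity of $x\mapsto\hmo(x)$, and no function classes indexed by pairs $(x,\om)$ arise.

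The second source is the Lipschitz property \eqref{eq:lip}. Because the weights are unbounded, the original proof invokes a bracketing maximal inequality, whose own proof combines Bernstein's inequality with a truncation at each level of a chain. Under \eqref{eq:lip}, all increments have Gaussian tails on a single event, on which $\sum_i\Lambda_i^2$ is not too large. No brackets, truncation or symmetrization are needed, and one union bound covers all centers and radii.

Two parts of the classical argument remain in reduced form. Chaining appears as the telescoping sum in the proof of Lemma~\ref{lma:incr}, where the entropy integral enters. Peeling survives as the index $k$ in the union bound. We make no claim that the rates are optimal in a given space. For closed convex subsets of Hilbert spaces, for instance, the projection argument of \citet[Section 5]{PM} gives the uniform rate $n^{-1/2}$.

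\appendix
\section{Proofs of Theoretical Results}

\subsection{Proofs of results in Section~\ref{sec:theory}}

\begin{proof}[Proof of Lemma~\ref{lma:incr}]
By treating each coordinate separately, we may assume $q=1$. The event
\[
H=\Big\{\sn(\Lambda_i^2+\sigma^2)\le nt^2\sigma^2\Big\}
\]
has probability at least $1-2/t^2$ by Markov's inequality.

We first bound one increment. For real $v$, the inequalities $\cosh v\le e^{v^2/2}$ and $e^y\ge1+y$ give
\[
e^{v-v^2/2}\le2-e^{-v-v^2/2}\le1+v+v^2/2 .
\]
Fix $\om\ne\om'$ and put $V_i=\{\xi_i(\om)-\xi_i(\om')\}/d(\om,\om')$, so that $EV_i=0$ and $|V_i|\le\Lambda_i$. Then $Ee^{\lambda V_i-\lambda^2V_i^2/2}\le e^{\lambda^2\sigma^2/2}$ for every real $\lambda$, and by independence
\[
E\exp\Big\{\lambda\sn V_i-\frac{\lambda^2}2\sn(V_i^2+\sigma^2)\Big\}\le1 .
\]
Take $\lambda=\pm u/(t\sigma\sqrt n)$ with $u>0$. On $H$ the subtracted term is at most $u^2/2$, so Markov's inequality yields
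\begin{equation}
\label{eq:one}
P\Big(H\cap\Big\{|U_n(\om)-U_n(\om')|>u\,\frac{t\sigma}{\sqrt n}\,d(\om,\om')\Big\}\Big)\le2e^{-u^2/2}.
\end{equation}
This also holds trivially when $\om=\om'$.

For $a\in A$, $k\ge1$ and $j\ge0$, let $T_{a,k,j}$ be a smallest $2^{-j}kr$-net of $B_{kr}(a)$, with $T_{a,k,0}=\{a\}$. Its size $N_{a,k,j}$ is finite and nondecreasing in $j$. For each $a$, $k$ and $j\ge1$, apply \eqref{eq:one} to the at most $N_{a,k,j}^2$ pairs in $T_{a,k,j}\times T_{a,k,j-1}$, with
\[
u=2\sqrt{\log(tjk|A|N_{a,k,j})}.
\]
The probabilities of all these events sum to at most
\[
\sum_{a\in A}\sum_{k\ge1}\sum_{j\ge1}\frac2{(tjk|A|)^2}\le\frac{2(\pi^2/6)^2}{t^2}<\frac6{t^2}.
\]
Hence, with probability at least $1-8/t^2$, the event $H$ occurs and none of these events does.

Suppose this is the case, and let $\om\in B_{kr}(a)$. Choose $\om_j\in T_{a,k,j}$ within $2^{-j}kr$ of $\om$. Then $\om_0=a$, $\om_j\to\om$ and $d(\om_j,\om_{j-1})\le3\cdot2^{-j}kr$. Since $U_n$ is continuous,
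\begin{align*}
|U_n(\om)-U_n(a)|&\le\sum_{j\ge1}|U_n(\om_j)-U_n(\om_{j-1})|\\
&\le6\,\frac{t\sigma}{\sqrt n}\,kr\sum_{j\ge1}2^{-j}\Big\{\sqrt{\log N_{a,k,j}}+\sqrt{\log j}+\sqrt{\log(tk|A|)}\Big\}.
\end{align*}
The integrand of $J(a,kr)$ is at least $\sqrt{\log N_{a,k,j}}$ on $[2^{-j-1},2^{-j}]$, so the first terms contribute at most $2J(a,kr)$ to the last sum. The second terms contribute at most $\sum_{j\ge1}2^{-j}(j-1)=1\le J(a,kr)$. This proves \eqref{eq:incr}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We prove both parts together. In part A, let $\X$ consist of the given point and write $\alpha=\beta$. In part B, let $\X=\{x:\|x\|\le B\}$. Let $r=r_n\to0$ be the claimed rate, $\sigma^2=E\Lambda_1^2$ and $D(x)=d(\hmo(x),\mo(x))$. Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$, $x$, the sample, or the numbers $k$ and $t$ below.

\smallskip
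\emph{Step 1: Reduction to $U_n$.} There is $c>0$ such that
\begin{equation}
\label{eq:growth}
M(\om,x)-M(\mo(x),x)\ge c\,d(\om,\mo(x))^\alpha\qquad\text{for all }\om\in\Om,\ x\in\X .
\end{equation}
At distances below $\eta$ this is (P2) or (U2). At the remaining distances the left side is bounded away from zero by (P0) or (U0), while $d$ is bounded.

Take $\om=\hmo(x)$ in \eqref{eq:growth} and add $M_n(\mo(x),x)-M_n(\hmo(x),x)\ge0$ to the left side. By \eqref{eq:identity}, this gives $cD(x)^\alpha\le z_x^\top S_n^{-1}\{U_n(\mo(x))-U_n(\hmo(x))\}$. Since $S_n\to S$ and $\X$ is bounded, with probability tending to one
\begin{equation}
\label{eq:basic}
D(x)^\alpha\le C\,\|U_n(\hmo(x))-U_n(\mo(x))\|\qquad\text{for all }x\in\X .
\end{equation}
If $T$ is a finite $\eps$-net of $\Om$, then \eqref{eq:lip} and the law of large numbers give
\[
\sup_{\om\in\Om}\|U_n(\om)\|\le\max_{\om\in T}\|U_n(\om)\|+\frac\eps n\sn\Lambda_i=\eps E\Lambda_1+o_p(1).
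\]
As $\eps$ is arbitrary, \eqref{eq:basic} implies $\sup_{x\in\X}D(x)=o_p(1)$.

\smallskip
\emph{Step 2: Choice of centers.} We find a nonrandom $r$-net $A\subset\mo(\X)$ of $\mo(\X)$ with
\begin{equation}
\label{eq:balance}
\frac\sigma{\sqrt n}\Big(r^{-\gamma}+\sqrt{\log|A|}\Big)\le Cr^{\alpha-1}.
\end{equation}
In part A, take $A=\{\mo(x)\}$ and note that $n^{-1/2}=r^{\alpha+\gamma-1}$. In part B, \eqref{eq:growth} and the minimizing property of $\mo(x')$ give, for $x,x'\in\X$,
\[
c\,d(\mo(x'),\mo(x))^\alpha\le2\sup_\om|M(\om,x)-M(\om,x')|\le2\|x-x'\|\sup_\om\|\theta(\om)\| .
\]
So we may take $A$ to be the image under $\mo$ of a Euclidean net in $\X$ whose mesh is a small multiple of $r^\alpha$. Then $|A|\le Cr^{-\alpha p}$, so $\log|A|\le C\log n$. If $\gamma=0$, then $r^{\alpha-1}=\sqrt{(\log n)/n}$. If $\gamma>0$, then $\sqrt{\log n}\le Cr^{-\gamma}$ and $n^{-1/2}=r^{\alpha+\gamma-1}$. In both cases \eqref{eq:balance} follows.

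\smallskip
\emph{Step 3: The rate.} Fix $t>1$. By Step 1 and Lemma~\ref{lma:incr}, with probability at least $1-8(p+1)/t^2-o(1)$ we have \eqref{eq:incr}, \eqref{eq:basic} and $\sup_{x\in\X}D(x)+2r\le\delta_0$. On this event, take any $x\in\X$, choose $a\in A$ within $r$ of $\mo(x)$, and put $k=\lfloor D(x)/r\rfloor+2$. Both $\mo(x)$ and $\hmo(x)$ lie in $B_{kr}(a)$. Also $kr\le\delta_0$, so $J(a,kr)\le J_0r^{-\gamma}$ by (P1) or (U1). We apply \eqref{eq:basic}, then \eqref{eq:incr} at both points together with $r^{-\gamma}\ge1$, and finally \eqref{eq:balance}:
\begin{align*}
(k-2)^\alpha r^\alpha\le D(x)^\alpha
&\le Ct\,kr\,\frac\sigma{\sqrt n}\Big(r^{-\gamma}+\sqrt{\log|A|}\Big)\Big(1+\sqrt{\log(tk)}\Big)\\
&\le Ct\,k\Big(1+\sqrt{\log(tk)}\Big)\,r^\alpha .
\end{align*}
Cancel $r^\alpha$. Since $\alpha>1$, the resulting inequality forces $k\le k_0(t)$ for a number $k_0(t)$ that does not depend on $n$, $x$ or the sample. Thus $\sup_{x\in\X}D(x)\le k_0(t)\,r$ on the event considered. As $t$ is arbitrary, $\sup_{x\in\X}D(x)=O_p(r)$.
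\end{proof}

\subsection{Proofs of results in Section~\ref{sec:local}}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Now put $w_i=K_h(X_i-x)$, $Z_i=(1,(X_i-x)/h)^\top$, $S=E(w_1Z_1Z_1^\top)$, $S_n=n^{-1}\sn w_iZ_iZ_i^\top$ and $e=(1,0)^\top$. Inverting the $2\times2$ matrix shows that $s(X_i,x,h)=w_ie^\top S^{-1}Z_i$, and likewise for the sample weights with $S_n$. As in \eqref{eq:growth}, assumption (L0) extends the growth bounds (L2) and (L3) to all of $\Om$, with smaller constants.

\smallskip
\emph{Bias.} Let $G=\sup_{y,z}|g_y''(z)|$, so that $|g_y(z+v)-g_y(z)-vg_y'(z)|\le G/2$ for $|v|\le1$. Integrating over $v$ gives $g_y\le(1+G)/2$. Taking $v=\pm1$ and using $g_y\ge0$ gives $|g_y'|\le g_y+G/2$. Hence $g_y$ and $g_y'$ are bounded uniformly in $y$. By dominated convergence and the continuity assumed in (L1), the identities
\[
f(z)=Eg_Y(z),\qquad f(z)\,P(Y\in U\mid X=z)=E\big[1_U(Y)g_Y(z)\big]\quad(U\text{ open}),
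\]
which hold for almost all $z$, hold for all $z$. So $f$ is bounded and $M_\oplus(\om)=E[d^2(Y,\om)g_Y(x)]/f(x)$.

With $\kappa=\int u^2K(u)\,du>0$, Taylor expansion and the symmetry of $K$ give, uniformly in $y$,
\[
E(w_1Z_1Z_1^\top\mid Y_1=y)=\int K(u)\begin{pmatrix}1&u\\u&u^2\end{pmatrix}g_y(x+hu)\,du
=\begin{pmatrix}g_y(x)+O(h^2)&O(h)\\O(h)&\kappa g_y(x)+O(h)\end{pmatrix}.
\]
Averaging over $y$ gives the same expansion for $S$, with $f$ in place of $g_y$. Therefore $\|S^{-1}\|=O(1)$ and $e^\top S^{-1}=(1/f(x)+O(h^2),\,O(h))$. Multiplying this row by the first column above yields
\[
E[s(X,x,h)\mid Y=y]=g_y(x)/f(x)+\rho_n(y),\qquad \sup_y|\rho_n(y)|=O(h^2).
\]
It follows that $\tilde L_n-M_\oplus=E[\rho_n(Y)d^2(Y,\cdot)]$ has Lipschitz constant $O(h^2)$. Put $b_n=d(\tlo(x),\mo(x))$. The growth of $M_\oplus$ and the minimizing property of $\tlo(x)$ give
\[
c\,b_n^{\beta_1}\le(M_\oplus-\tilde L_n)(\tlo(x))-(M_\oplus-\tilde L_n)(\mo(x))\le Ch^2b_n,
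\]
which is the first bound.

\smallskip
\emph{Stochastic term.} Define
\[
\theta(\om)=S^{-1}E\big[w_1Z_1d^2(Y_1,\om)\big],\qquad
\xi_i(\om)=w_iZ_i\big\{d^2(Y_i,\om)-Z_i^\top\theta(\om)\big\},
\]
and $U_n=n^{-1}\sn\xi_i$. As in Section~\ref{ss:identity}, $E\xi_i(\om)=0$ and $\hat L_n-\tilde L_n=e^\top S_n^{-1}U_n$. The function $\theta$ is bounded and Lipschitz uniformly in large $n$, so $\Lambda_i=Cw_i\|Z_i\|^2$ bounds both $\sup_\om\|\xi_i(\om)\|$ and the Lipschitz constant of $\xi_i$. By (K0) and the boundedness of $f$, we have $E\Lambda_1=O(1)$ and $\sigma^2=E\Lambda_1^2=O(1/h)$.

By Chebyshev's inequality, $S_n-S$, $n^{-1}\sn\Lambda_i-E\Lambda_1$ and $U_n(\om)$ for fixed $\om$ are all $O_p((nh)^{-1/2})=o_p(1)$. These facts replace the law of large numbers in Step 1 of the preceding proof. With $D=d(\hlo(x),\tlo(x))$, that step gives $D=o_p(1)$ and, with probability tending to one,
\[
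D^{\beta_2}\le C\,\|U_n(\hlo(x))-U_n(\tlo(x))\| .
\]
Take $A=\{\mo(x)\}$ and $r=(nh)^{-1/\{2(\beta_2+\gamma-1)\}}+b_n\to0$. The point of $A$ satisfies (P1) and lies within $r$ of $\tlo(x)$. Also \eqref{eq:balance} holds with $\alpha=\beta_2$, because $(nh)^{-1/2}\le r^{\beta_2+\gamma-1}$. Step 3, applied to the points $\tlo(x)$ and $\hlo(x)$, now gives $D=O_p(r)$, which is the second bound.
\end{proof}

\end{document}
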